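\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{pro}{Problem}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\bar{\mathbb E}}
\newcommand{\PP}{\mathbb P}
\newcommand{\bP}{\bar{\mathbb P}}
\newcommand{\F}{\mathscr F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\tm}{\tilde\mu(dt,de)}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Rem}{Rem}
\allowdisplaybreaks

\begin{document}

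\title{Optimal Control of Partially Observed Forward-Backward Jump Diffusions: An Integrability Threshold for the Stochastic Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal control of a forward-backward jump diffusion whose noise is correlated with that of the observation. The control domain is convex, the coefficients are random and Lipschitz, the observation drift and the correlation coefficient are bounded, the jumps have finite intensity and fourth moments, and the costs grow at most quadratically. In this setting Meng obtained the maximum principle for controls with $\E\int_0^T|u|^4dt<\infty$. Under the same assumptions on the data, we prove it for every optimal control whose energy $A=\int_0^T|u|^2dt$ satisfies
\[
\E\Big[A\exp\big(\kappa\sqrt{\log(1+A)}\,\big)\Big]<\infty\qquad\text{for all }\kappa>0 .
\]
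For each fixed $\kappa$ we construct a problem with an optimal control that satisfies this bound and violates the maximum principle. If the cost is coercive in the control, we show that optimality itself implies the condition. In that case the maximum principle holds for all optimal controls that are square integrable under their own physical measure.
\end{abstract}

\section{Introduction}

Maximum principles for partially observed forward-backward systems have been obtained in many settings; see for example \cite{Meng,MST,QYCZ,WWX,Xiao,ZS}. The usual approach passes to a reference probability $\PP$ under which the observation is a Brownian motion. A quadratic cost is then multiplied by a Girsanov density that depends on the control, and high moments of the control are assumed in order to differentiate the product.

For Brownian systems with correlated noises, Wang, Wu and Xiong \cite{WWX} used eighth moments. Meng, Shi and Tang \cite{MST} lowered this to $\E[(A^u)^2]<\infty$, where
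\[
A^u=\int_0^T|u(t)|^2dt .
\]
For systems with jumps, Meng \cite{Meng}, the work closest to ours, required
\begin{equation}\label{L4}
\E\int_0^T|u(t)|^4dt<\infty .
\end{equation}
That paper questions the second moment bound used in some earlier work, such as \cite{Xiao}. It suggests, without proving necessity or sufficiency, that one needs at least a condition such as
\begin{equation}\label{L2+}
\E\big[(A^u)^{1+\eta}\big]<\infty\qquad\text{for some }\eta>0 .
\end{equation}
Later papers have enlarged the model. Zheng and Shi \cite{ZS} treat nonconvex control domains by means of $L^\beta$ estimates. Qian, Yin, Cao and Zhang \cite{QYCZ} treat an infinite-dimensional forward equation, for controls with moments of all orders. Xiong and Yang \cite{XY} treat a forward system observed through counting processes, for controls with a moment of order greater than four. For the model of \cite{Meng} we know of no improvement of \eqref{L4}.

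The present paper locates the integrability that this model needs. We keep the assumptions of \cite{Meng} on the data (Assumptions \ref{a1} and \ref{a2}). In particular, the control domain is convex, and the observation drift and the correlation coefficient are bounded. We admit every control with $\E^u[A^u]<\infty$, where $\E^u$ is the expectation under the physical measure of $u$. Our results are the following.
\begin{enumerate}
\item The maximum principle holds for every optimal control such that
\begin{equation}\label{E}\tag{E}
\E\big[\psi_\kappa(A^u)\big]<\infty\ \text{ for all }\kappa>0,\qquad
\psi_\kappa(a):=a\exp\big(\kappa\sqrt{\log(1+a)}\,\big)
\end{equation}
(Theorem \ref{nec}). This condition is weaker than \eqref{L2+}. It asks for nothing beyond square integrability in time, although the control enters the jump coefficient.
\item If the cost is coercive in the control (Assumption \ref{a3}), every optimal control satisfies \eqref{L2+} automatically. The maximum principle then needs no moment assumption other than admissibility (Theorem \ref{coer}).
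\item Without coercivity, no single $\kappa$ in \eqref{E} suffices for all problems (Theorem \ref{counter}). In particular, a second moment bound does not suffice. The counterexample has a random running cost, as the model permits.
\end{enumerate}

The adjoint equation and the algebraic form of our cost difference formula are those of \cite{Meng,MST}. The difficulty is that under \eqref{E} the state may have no moment of order above two (Remark \ref{ex}), so H\"older's inequality cannot separate the cost from the density. We use exponential weights instead, and solve the adjoint equation in a weighted $L^1$ space by the classical duality between linear forward and backward equations. The functions $\psi_\kappa$, and the Young-type inequality behind Lemma \ref{young}, come from the work of Hu and Tang \cite{HT} on scalar backward equations; see also \cite{BHT,FH}.

The second result adapts the idea that minimizers improve their own integrability, due to Giaquinta and Giusti \cite{GG} and based on Gehring's lemma \cite{Geh}. Cardaliaguet \cite{Car} used this idea to gain integrability in time for deterministic optimal controls. Here the gain is in $\omega$. Moreover, only observable stopping times may be used, and a change of the control after a stopping time affects the earlier cost through the backward equation.

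Section 2 formulates the problem. Section 3 computes the variation of the cost, and Section 4 derives the maximum principles. Section 5 treats coercive costs, Section 6 gives the counterexample, and Section 7 concludes.

\section{Assumptions and Statement of the Problem}

Fix $T>0$. On a complete probability space $(\Omega,\F,\PP)$, let $W$ and $Y$ be one-dimensional Brownian motions. Let $\mu$ be a Poisson random measure on $[0,T]\times E$ with intensity $dt\,\nu(de)$, where $\nu(E)<\infty$. These three objects are independent. The atoms of $\mu$ are denoted by $(T_i,e_i)$, and $\tilde\mu$ is the compensated measure. Let $(\F_t)$ and $(\F^Y_t)$ be the augmented filtrations of $(W,Y,\mu)$ and of $Y$, with predictable $\sigma$-fields $\mathscr P$ and $\mathscr P^Y$, and let $\F=\F_T$.

The control domain $U\subset\mathbb R^d$ is nonempty and convex. After a translation we may suppose that $0\in U$. We write
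\[
\Theta=(x,y,z_1,z_2,\Lambda,u)\in\mathbb R^n\times(\mathbb R^m)^3\times L^2(\nu;\mathbb R^m)\times U
\]
and use $|\Theta|$ for the Hilbert norm. C\`adl\`ag processes are replaced by their left limits in stochastic integrands. The letter $K$ denotes a finite constant whose value may change.

The state and the observation obey
\begin{equation}\label{state}
\left\{\begin{aligned}
dx&=b(t,x,u)dt+\sigma_1(t,x,u)dW+\sigma_2(t,x,u)dW^u+\int_Eg(t,x,u,e)\tm,\\
dy&=f(t,\Theta)dt+z_1dW+z_2dW^u+\int_E\Lambda(t,e)\tm,\\
dY&=h(t,x,u)dt+dW^u,\\
x(0)&=x_0,\qquad y(T)=\phi(x(T)),\qquad Y(0)=0 .
\end{aligned}\right.
\end{equation}
The cost is built from real functions $l(t,\Theta)$, $\Phi(x)$ and $\gamma(y)$. All data are jointly measurable. The maps $b,\sigma_1,\sigma_2,g,h,f,l$ are predictable in $(t,\omega)$, the maps $\phi,\Phi$ are $\F_T$-measurable in $\omega$, and $\gamma$ is deterministic. The next two assumptions are those of \cite{Meng}. They are in force throughout the paper.

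\begin{ass}\label{a1}
The maps $b,\sigma_1,\sigma_2,g,h,f,\phi$ are continuously differentiable in the state and control variables. There are a constant $C$ and a deterministic function $L\ge1$ with $\int_EL^4d\nu<\infty$ such that:
\begin{enumerate}
\item[(i)] the derivatives of $b,\sigma_1,\sigma_2,h,f,\phi$ are bounded by $C$, and $|g_x|+|g_u|\le L(e)$;
\item[(ii)] $|b|+|\sigma_1|\le C(1+|x|+|u|)$, $\ |g|\le L(e)(1+|x|+|u|)$, $\ |\sigma_2|+|h|\le C$, and $|\phi|\le C(1+|x|)$;
\item[(iii)] with $f_0(t)=f(t,0)$, the variable $F_0=\int_0^T|f_0|^2dt$ belongs to $L^2(\PP)$.
\end{enumerate}
\end{ass}

\begin{ass}\label{a2}
The maps $l,\Phi,\gamma$ are continuously differentiable in $\Theta$, $x$ and $y$ respectively. Moreover $|l|\le C(1+|\Theta|^2)$ and $|\nabla l|\le C(1+|\Theta|)$, and the corresponding bounds hold for $\Phi$ and $\gamma$.
\end{ass}

By a \emph{control} we mean a $U$-valued $\mathscr P^Y$-measurable process $u$ with $A^u<\infty$ a.s. After the substitution $dW^u=dY-h\,dt$, the forward equation has Lipschitz coefficients, and so it has a unique solution $x^u$. Define
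\[
d\rho^u=\rho^uh(t,x^u,u)\,dY,\qquad\rho^u(0)=1,\qquad d\PP^u=\rho^u(T)\,d\PP .
\]
Since $h$ is bounded, every real power of $\rho^u(T)$ has a $\PP$-expectation bounded uniformly in $u$. Under $\PP^u$, the pair $(W,W^u)$ is a Brownian motion and $\mu$ keeps its compensator.

\begin{definition}
A control $u$ is \emph{admissible} if $\E^u[A^u]<\infty$. The set of admissible controls is $\cA$.
\end{definition}

\begin{lemma}\label{basic}
For $u\in\cA$, system \eqref{state} has a unique solution $\Theta^u$ such that
\[
\E^u\Big[\sup_t\big(|x^u|^2+|y^u|^2\big)+\int_0^T|\Theta^u|^2dt\Big]<\infty .
\]
For every stopping time $\tau\le T$, with $K$ independent of $u$ and $\tau$,
\begin{multline}\label{tail}
\E^u\Big[\one_{\{\tau<T\}}\big(|x^u(T)|^2+|y^u(\tau)|^2\big)+\int_\tau^T|\Theta^u|^2dt\Big]\\
\le K\,\E^u\Big[\one_{\{\tau<T\}}\big(1+|x^u(\tau)|^2\big)+\int_\tau^T\big(|u|^2+|f_0|^2\big)dt\Big].
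\end{multline}
\end{lemma}

\begin{proof}
The martingale representation property is preserved by an equivalent change of measure \cite[Theorem III.5.24]{JS}. Thus every $\PP^u$-local martingale is a constant plus integrals with respect to $W$, $W^u$ and $\tilde\mu$. Also $\E^u[F_0]<\infty$. The assertions are therefore the standard $L^2$ existence theorem and estimates for Lipschitz forward and backward equations with jumps \cite{BBP,TL}, applied under $\PP^u$ on $[0,T]$ and on $[\tau,T]$.
\end{proof}

Consequently the cost
\[
J(u)=\E^u\Big[\int_0^Tl(t,\Theta^u(t))dt+\Phi(x^u(T))\Big]+\gamma(y^u(0))
\]
is finite on $\cA$. A control satisfying \eqref{L4} is admissible by the Cauchy--Schwarz inequality. For the same reason, a solution of \eqref{state} with fourth moments under $\PP$, as used in \cite{Meng}, coincides with $\Theta^u$.

The next lemma explains condition \eqref{E}.

\begin{lemma}\label{young}
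Let $\alpha,\vartheta$ be bounded predictable processes with $|\vartheta|\le c$, where $c>0$, and let $0\le\chi\in L^2(\nu)$. Let $Z$ solve
\[
dZ=Z\Big(\alpha\,dW+\vartheta\,dY+\int_E\chi(e)\tm\Big),\qquad Z(0)=1 .
\]
Put $\kappa=2c\sqrt T$. There is $K=K(c,T)$ such that $\E[Z(T)A]\le\E[\psi_\kappa(A)]+K$ for every $\F_T^Y$-measurable $A\ge0$. In particular, every control satisfying \eqref{E} is admissible.
\end{lemma}

\begin{proof}
The process $Z$ is a positive square integrable martingale. Put $\hat Z(t)=\E[Z(t)|\F_t^Y]$. Integrals with respect to $W$ and $\tilde\mu$ are orthogonal to $L^2(\F^Y_T)$, by It\^o's representation theorem. Hence
\[
d\hat Z=\E[Z(t)\vartheta(t)|\F^Y_t]\,dY=\hat Z\hat\vartheta\,dY,\qquad|\hat\vartheta|\le c .
\]
Thus $\hat Z(T)\le e^I$, where $I=(\int_0^T\hat\vartheta\,dY)^+$ satisfies $\PP(I>s)\le\exp(-s^2/(2c^2T))$. Distinguishing whether or not $I\le\kappa\sqrt{\log(1+A)}$, we get
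\[
e^IA\le\psi_\kappa(A)+\exp(I+I^2/\kappa^2).
\]
The last term has expectation at most $K(c,T)$. For the final assertion take $Z=\rho^u$.
\end{proof}

Call a set $\cA_0\subset\cA$ \emph{solid} if it contains every $u\in\cA$ such that $|u|\le|u'|+K$ for some $u'\in\cA_0$ and some constant $K$. Examples are $\cA$ itself and the classes defined by \eqref{L4}, \eqref{L2+} and \eqref{E}.

\begin{pro}\label{P}
Given a solid set $\cA_0\subset\cA$, find $\bar u\in\cA_0$ with $J(\bar u)=\inf_{u\in\cA_0}J(u)$.
\end{pro}

Such a $\bar u$ is called \emph{optimal}. The problem of \cite{Meng} is the case in which $\cA_0$ is defined by \eqref{L4}.

\section{Variation Calculus of the Cost Functional}

Fix $\bar u\in\cA$. A bar marks the objects associated with $\bar u$, including coefficients evaluated along $\bar\Theta$. Put $\bar W=W^{\bar u}$ and $B=(W,\bar W)$. Unless stated otherwise, we work under $\bP$.

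As in \cite{Meng}, the adjoint equation is
\begin{equation}\label{adj}
\left\{\begin{aligned}
dk&=-\bar\cH_ydt-\bar\cH_{z_1}dW-\bar\cH_{z_2}d\bar W-\int_E\bar\cH_\Lambda(e)\tm,\\
dr&=-\bar l\,dt+R_1dW+R_2d\bar W+\int_ER_3(e)\tm,\\
dp&=-\bar\cH_xdt+q_1dW+q_2d\bar W+\int_Eq_3(e)\tm,\\
k(0)&=-\bar\gamma_y,\qquad r(T)=\bar\Phi,\qquad p(T)=\bar\Phi_x-\bar\phi_x^\top k(T).
\end{aligned}\right.
\end{equation}
The Hamiltonian is $\cH=\cH^1+\cH^2$, where
\begin{align*}
\cH^1(t,\Theta)&=l(t,\Theta)+\la k(t),f(t,\Theta)\ra,\\
\cH^2(t,x,u)&=\la p(t),b(t,x,u)\ra+\sum_{i=1}^2\la q_i(t),\sigma_i(t,x,u)\ra\\
&\quad+\int_E\la q_3(t,e),g(t,x,u,e)\ra\nu(de)+\hat R(t)h(t,x,u),\\
\hat R&=R_2-\la p,\bar\sigma_2\ra-\la k,\bar z_2\ra .
\end{align*}
The processes $k,p,q_i,\hat R$ are held fixed when $\cH$ is differentiated.

The data $\bar l$, $\bar\Phi$ and $\la k,\bar z_2\ra$ of \eqref{adj} need not be square integrable, so we first construct a space in which to solve it.

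For an integer $j\ge1$, let $\cW_j$ be the set of \emph{weights}
\[
w(t)=\exp\Big(\int_0^t\beta\cdot dB\Big)\Pi_j(t),\qquad\Pi_j(t)=\prod_{T_i\le t}\big(jL(e_i)\big),
\]
where $\beta$ is predictable and $|\beta|\le j$. A weight satisfies
\begin{equation}\label{dw}
dw=w\Big[\Big(\tfrac12|\beta|^2+\int_E(jL-1)d\nu\Big)dt+\beta\cdot dB+\int_E(jL-1)\tm\Big],
\end{equation}
so $\bE[\sup_tw^2]$ is bounded on $\cW_j$. For a measurable process $\zeta$ and a random variable $\xi$, set
\[
\|\zeta\|_j=\sup_{w\in\cW_j}\bE\int_0^Tw|\zeta|\,dt,\qquad\|\xi\|_j=\sup_{w\in\cW_j}\bE\big[w(T)|\xi|\big].
\]
In either case, $\cL$ denotes the space on which all these norms are finite. Since $\Pi_j\ge1$, we have $L^2\subset\cL\subset L^1$.

If $dX=a_Xdt+s_XdB+\int_Ec_X(e)\tm$, we call $(a_X,s_X,c_X)$ the \emph{characteristics} of $X$. The columns of $s_X$ are $s_X^1$ and $s_X^2$. We say that $X$ is \emph{dominated} if, for some weight $w$ and some $K$,
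\[
|X(t)|\le Kw(t),\qquad|a_X(t)|+|s_X(t)|+|c_X(t,e)|/L(e)\le Kw(t-).
\]

\begin{lemma}\label{weights}
\textup{(i)} Suppose that $|X(0)|\le K_0$ and $|a_X|+|s_X|+|c_X|/L\le K_0(1+|X(t-)|)$. Then $1+|X|\le Kw$ for some $w\in\cW_j$, so $X$ is dominated. The numbers $K$ and $j$ depend on $X$ only through $K_0$ and the dimension.

\textup{(ii)} If $|\zeta_i|\le\zeta\in\cL$ and $\zeta_i\to0$ in measure, then $\|\zeta_i\|_j\to0$ for every $j$. This holds both for processes and for random variables.
\end{lemma}

\begin{proof}
(i) Between jumps, $X$ has drift $a_X-\int_Ec_Xd\nu$. By It\^o's formula, $\frac12\log(1+|X|^2)$ then has a bounded drift and a bounded diffusion coefficient $\beta$. At a jump with mark $e$, the quantity $(1+|X|^2)^{1/2}$ is multiplied by at most $(1+2K_0)L(e)$. Take the weight defined by this $\beta$ and a large $j$.

(ii) For $N>0$ we have $e^s\le N+e^{2s}/N$. So each $w\in\cW_j$ is at most $N\Pi_j+w'/N$ for some $w'\in\cW_{2j}$. Therefore
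\[
\|\zeta_i\|_j\le N\|\Pi_j\zeta_i\|_{L^1}+\|\zeta\|_{2j}/N .
\]
Let $i\to\infty$, using dominated convergence, and then let $N\to\infty$.
\end{proof}

We shall often take expectations in It\^o's formula for $V|X|^2$, where $V$ is bounded and $\sup_t|X|^2$ is integrable. The local martingale terms are then removed by stopping and dominated convergence, without further comment.

\begin{lemma}\label{wstate}
If $\bar u$ satisfies \eqref{E}, then for every $j$
\[
\sup_{w\in\cW_j}\bE\Big[w(T)^2\big(1+|\bar x(T)|^2\big)+\int_0^Tw^2\big(1+|\bar\Theta|^2\big)dt\Big]<\infty .
\]
\end{lemma}

\begin{proof}
The constants below are uniform over $w\in\cW_j$. Put $\chi=j^2L^2-1\in L^2(\nu)$ and $a=2|\beta|^2+\int_E\chi\,d\nu$. Then
\[
d(w^2)=w^2\Big(a\,dt+2\beta\cdot dB+\int_E\chi\,\tm\Big).
\]
The process $Z=\bar\rho\,w^2\exp(-\int_0^\cdot a\,dt)$ has the form required in Lemma \ref{young}, with $\alpha=2\beta_1$ and $\vartheta=\bar h+2\beta_2$. Also $\E[Z(T)^2]\le K$. By that lemma and Assumption \ref{a1}(iii),
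\begin{equation}\label{wdata}
\bE\int_0^Tw^2\big(1+|\bar u|^2+|f_0|^2\big)dt\le K\,\E\big[Z(T)(T+A^{\bar u}+F_0)\big]\le K .
\end{equation}

For $N\ge1$ let $V=\pi(w^2)$, where $\pi(v)=v/(1+v/N)$. This function is bounded. It satisfies $|v\pi'|\le\pi$ and $|v^2\pi''|\le2\pi$, and $1\le\pi(sv)/\pi(v)\le s$ for $s\ge1$. Hence
\[
dV=V\Big(a'dt+\beta'\cdot dB+\int_E\chi'\,\tm\Big),\qquad|a'|+|\beta'|\le K,\quad0\le\chi'\le\chi,
\]
with $K$ independent of $N$. The drift of $V|X|^2$ equals
\begin{equation}\label{drift}
V\Big\{a'|X|^2+2\la X,a_X+s_X\beta'\ra+|s_X|^2+\int_E\big[(1+\chi')|c_X|^2+2\chi'\la X,c_X\ra\big]d\nu\Big\}.
\end{equation}
For $X=(1,\bar x)$ this is at most $KV(|X|^2+|\bar u|^2)$, because $\int_EL^4d\nu<\infty$. Gronwall's lemma and \eqref{wdata} give $\sup_t\bE[V(1+|\bar x|^2)]\le K$.

For $X=\bar y$ we use $\chi'\ge0$ and $\|\chi'\|_{L^2(\nu)}\le K$. They show that \eqref{drift} is at least
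\[
\tfrac12V\big(|\bar z_1|^2+|\bar z_2|^2+\|\bar\Lambda\|_{L^2(\nu)}^2\big)-KV\big(|\bar y|^2+|\bar x|^2+|\bar u|^2+|f_0|^2\big).
\]
Since $\bE[V(T)|\bar y(T)|^2]\le K$, the backward Gronwall lemma gives $\bE\int_0^TV|\bar\Theta|^2dt\le K$. Finally $V\uparrow w^2$ as $N\to\infty$.
\end{proof}

Consider now a linear backward equation
\begin{equation}\label{lin}
\begin{gathered}
dp=-F\,dt+q_1dW+q_2d\bar W+\int_Eq_3\,\tm,\qquad p(T)=\xi,\\
F=C_0^\top p+C_1^\top q_1+C_2^\top q_2+\int_EC_3^\top q_3\,d\nu+\zeta .
\end{gathered}
\end{equation}
Here $\zeta$ and the matrices $C_i$ are predictable, $C_0,C_1,C_2$ are bounded, and $|C_3(t,e)|\le KL(e)$. A solution consists of a c\`adl\`ag adapted $p$ and predictable $q_i$ for which the integrals are defined. We call it \emph{regular} if $wp$ is of class (D) for every weight $w$, and
\[
\mathsf n(p,q):=|p|+|q_1|+|q_2|+\int_EL|q_3|\,d\nu\ \in\ \cL .
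\]
Every square integrable solution is regular, by the Cauchy--Schwarz inequality.

\begin{lemma}\label{linear}
If $\xi,\zeta\in\cL$, then \eqref{lin} has a unique regular solution. For every dominated $X$ with $X(0)=0$,
\begin{equation}\label{dual}
\bE\la\xi,X(T)\ra=\bE\int_0^T\Big[\la p,a_X\ra+\sum_{i=1}^2\la q_i,s^i_X\ra+\int_E\la q_3,c_X\ra d\nu-\la F,X\ra\Big]dt .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Duality.} For a regular solution, every term on the right of \eqref{dual} is integrable, and $\la p,X\ra$ is of class (D). So \eqref{dual} follows from the product rule by localization.

\emph{An a priori estimate.} Take a regular solution and $w\in\cW_j$. Write $\sgn v=v/|v|$, with $\sgn0=0$. Let $X$ solve the linear equation with $X(0)=0$ and
\[
a_X=C_0X+w\sgn p,\qquad s^i_X=C_iX+w\sgn q_i,\qquad c_X=C_3X+wL\sgn q_3 .
\]
By \eqref{dw}, Lemma \ref{weights}(i) applies to the pair $(X,w)$, with $K_0$ independent of $w\in\cW_j$ and of the solution. Formula \eqref{dual} becomes
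\[
\bE\int_0^Tw\,\mathsf n(p,q)\,dt=\bE\Big[\la\xi,X(T)\ra+\int_0^T\la\zeta,X\ra dt\Big].
\]
Hence, with $j'$ and $K$ independent of $(\xi,\zeta)$,
\begin{equation}\label{apriori}
\|\mathsf n(p,q)\|_j\le K\big(\|\xi\|_{j'}+\|\zeta\|_{j'}\big).
\end{equation}
This proves uniqueness.

\emph{Existence.} Let $(p^N,q^N)$ be the square integrable solution for the data $\xi^N=\xi\one_{\{|\xi|\le N\}}$ and $\zeta^N=\zeta\one_{\{|\zeta|\le N\}}$, and let $F^N$ be its driver. By Lemma \ref{weights}(ii) and \eqref{apriori}, this sequence is Cauchy for every norm $\|\mathsf n(\cdot)\|_j$. It therefore has an $L^1$ limit $(p,q)$, and $\mathsf n(p,q)\in\cL$ by Fatou's lemma. Moreover $F^N\to F$ in $L^1$, where $F\in\cL$ is given by \eqref{lin}.

By Doob's inequality, $p^N$ converges uniformly in probability to the c\`adl\`ag process $\bE[\xi+\int_t^TF\,ds\,|\F_t]$. We take this process as our version of $p$. The time integrals and the jump integrals in \eqref{lin} converge in expected total variation. Hence the continuous martingales $\int q_1^NdW+\int q_2^Nd\bar W$ are Cauchy uniformly in probability. It follows that $(q_1^N,q_2^N)$ is Cauchy in probability in $L^2(0,T)$. Its limit is $(q_1,q_2)$, so \eqref{lin} holds.

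It remains to check class (D). Let $w\in\cW_j$, let $\tau$ be a stopping time, and let $\Gamma\in\F_\tau$. Replacing $\beta$ by $\beta\one_{[0,\tau]}$ gives a weight in $\cW_j$ that is at least $w(\tau)$ on $[\tau,T]$. Thus
\[
\bE\big[\one_\Gamma w(\tau)|p(\tau)|\big]\le\|\one_\Gamma\xi\|_j+\|\one_\Gamma F\|_j .
\]
The right side is bounded, and it tends to zero with $\bP(\Gamma)$ by Lemma \ref{weights}(ii). Taking $\Gamma=\{w(\tau)|p(\tau)|>N\}$ proves uniform integrability.
\end{proof}

\begin{lemma}\label{adjwp}
If $\bar u$ satisfies \eqref{E}, then \eqref{adj} has a unique solution such that $\bE[\sup_t|k|^2]<\infty$ and $(r,R)$, $(p,q)$ are regular. Moreover $\hat R$ and $\bar\cH_u$ belong to $\cL$.
\end{lemma}

\begin{proof}
The equation for $k$ involves only $\cH^1$. It is a linear forward equation with bounded coefficients and square integrable free terms, so it has a unique square integrable solution. By Lemma \ref{wstate} and $w\le1+w^2$, we have $\bar l,\bar\Phi\in\cL$. Lemma \ref{linear} now gives $(r,R)$.

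Next, $|\bar z_2||k|\in\cL$, because $w|\bar z_2||k|\le w^2|\bar z_2|^2+|k|^2$. The equation for $p$ has the form \eqref{lin}, with a square integrable terminal value and
\[
\zeta=\bar l_x+\bar f_x^\top k+\bar h_x\big(R_2-\la k,\bar z_2\ra\big)\in\cL .
\]
So Lemma \ref{linear} applies again. The last assertion follows from the bounds on the derivatives.
\end{proof}

For the rest of this section, let $\bar u$ satisfy \eqref{E}. Let $v$ be a bounded $\mathscr P^Y$-measurable process such that $\bar u+v$ takes values in $U$, and put $u^\eps=\bar u+\eps v$ for $0<\eps\le1$. Since $A^{u^\eps}\le2A^{\bar u}+K$, the control $u^\eps$ satisfies \eqref{E} and is admissible. A superscript $\eps$ refers to $u^\eps$. We write $\delta\varphi=\varphi^\eps-\bar\varphi$ for any process or coefficient $\varphi$, and $D=\rho^\eps/\bar\rho$. Since $dW^\eps=d\bar W-\delta h\,dt$,
\begin{equation}\label{diff}
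\left\{\begin{aligned}
d\delta x&=(\delta b-\sigma_2^\eps\delta h)dt+\delta\sigma_1dW+\delta\sigma_2d\bar W+\int_E\delta g\,\tm,\\
d\delta y&=(\delta f-z_2^\eps\delta h)dt+\delta z_1dW+\delta z_2d\bar W+\int_E\delta\Lambda\,\tm,\\
dD&=D\,\delta h\,d\bar W .
\end{aligned}\right.
\end{equation}

\begin{lemma}\label{pert}
The processes $\delta x$ and $D-1$ are dominated, and $\delta y$ has square integrable characteristics under $\bP$. There are $K$ and $j$ independent of $\eps$, and weights $w_\eps\in\cW_j$, such that
\begin{gather}
|\delta u|+|\delta x|+|D-1|\le K\eps w_\eps,\label{p1}\\
|\delta y(0)|^2+\bE\Big[(1+D(T))|\delta x(T)|^2+\int_0^T(1+D)|\delta\Theta|^2dt\Big]\le K\eps^2.\label{p2}
\end{gather}
\end{lemma}

\begin{proof}
Write $D\,\delta h=\delta h+(D-1)\delta h$. Since $h$ and $\sigma_2$ are bounded, the process $X=(\delta x,D-1)/\eps$ satisfies the hypothesis of Lemma \ref{weights}(i) uniformly in $\eps$. This gives the domination and \eqref{p1}.

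We have $D\le\exp(\int\delta h\,d\bar W)$. So $D^{1/2}$ and $D^{1/2}w_\eps$ are bounded by weights from a class $\cW_{j'}$ independent of $\eps$. By Lemma \ref{wstate}, $\bar\Theta$ is square integrable under $\PP^\eps$. Exchanging the roles of the two controls, $\Theta^\eps$ is square integrable under $\bP$. Thus $\delta y$ has square integrable characteristics under both measures.

The drift of $\delta y$ is $\delta f-\delta z_2\delta h-\bar z_2\delta h$ under $\bP$, and $\delta f-\bar z_2\delta h$ under $\PP^\eps$. Both are bounded in norm by
\[
K\big(|\delta y|+|\delta z_1|+|\delta z_2|+\|\delta\Lambda\|_{L^2(\nu)}\big)+K\eps w_\eps(1+|\bar z_2|).
\]
Also $|\delta y(T)|\le K\eps w_\eps(T)$. Apply the usual $L^2$ estimate for backward equations under each measure. Together with \eqref{p1}, it bounds the left side of \eqref{p2} by
\[
K\eps^2\,\bE\Big[(1+D(T))w_\eps(T)^2+\int_0^T(1+D)w_\eps^2\big(1+|\bar z_2|^2\big)dt\Big].
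\]
This is at most $K\eps^2$ by Lemma \ref{wstate}.
\end{proof}

For a differentiable map, let $\Rem$ denote its increment minus the linear part at the barred point. For instance,
\[
\Rem\cH=\cH(t,\Theta^\eps)-\cH(t,\bar\Theta)-\la\nabla\cH(t,\bar\Theta),\delta\Theta\ra .
\]
The following identity is that of \cite[Lemma 3.1]{Meng}, now justified under \eqref{E}.

\begin{lemma}\label{formula}
We have $J(u^\eps)-J(\bar u)=\bE\int_0^T\la\bar\cH_u,\delta u\ra dt+I_1+I_2+I_3$, where
\begin{align*}
I_1&=\bE\Big[\int_0^T\Rem\cH\,dt+\Rem\Phi-\la k(T),\Rem\phi\ra\Big]+\Rem\gamma,\\
I_2&=\bE\int_0^T\big[R_2(D-1)-\la p,\delta\sigma_2\ra-\la k,\delta z_2\ra\big]\delta h\,dt,\\
I_3&=\bE\Big[\int_0^T(D-1)\delta l\,dt+(D(T)-1)\delta\Phi\Big].
\end{align*}
\end{lemma}

\begin{proof}
Applying \eqref{dual} to $r$ and $X=D-1$ gives
\[
\bE\Big[\int_0^T(D-1)\bar l\,dt+(D(T)-1)\bar\Phi\Big]=\bE\int_0^TR_2D\,\delta h\,dt .
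\]
Since $D$ is the density process of $\PP^\eps$ with respect to $\bP$, it follows that
\begin{equation}\label{f1}
J(u^\eps)-J(\bar u)=\bE\Big[\int_0^T(\delta l+R_2D\,\delta h)dt+\delta\Phi\Big]+\delta\gamma+I_3 .
\end{equation}
Next apply \eqref{dual} to $p$ and $X=\delta x$, and apply the product rule to the square integrable processes $k$ and $\delta y$. Add the results, and use \eqref{diff} and the definition of $\hat R$. This yields
\begin{multline}\label{f2}
\bE\big[\la\bar\Phi_x,\delta x(T)\ra+\la k(T),\Rem\phi\ra\big]+\la\bar\gamma_y,\delta y(0)\ra\\
=\bE\int_0^T\Big[\Rem\cH+\la\bar\cH_u,\delta u\ra-\delta l-\big(R_2+\la p,\delta\sigma_2\ra+\la k,\delta z_2\ra\big)\delta h\Big]dt .
\end{multline}
All terms are integrable by Lemmas \ref{wstate}, \ref{adjwp} and \ref{pert}. Eliminating $\bE\int_0^T\delta l\,dt$ between \eqref{f1} and \eqref{f2} proves the claim.
\end{proof}

\begin{theorem}\label{var}
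Let Assumptions \ref{a1} and \ref{a2} hold, and let $\bar u$ satisfy \eqref{E}. For every bounded $\mathscr P^Y$-measurable $v$ such that $\bar u+v$ is $U$-valued,
\[
\lim_{\eps\downarrow0}\frac{J(\bar u+\eps v)-J(\bar u)}{\eps}=\bE\int_0^T\la\bar\cH_u(t),v(t)\ra\,dt .
\]
\end{theorem}

\begin{proof}
We show that each $I_i$ in Lemma \ref{formula} is $o(\eps)$.

\emph{The term $I_1$.} For $i=1,2$ put
\[
\zeta^i_\eps=\int_0^1\big|\nabla\cH^i(t,\bar\Theta+s\,\delta\Theta)-\nabla\cH^i(t,\bar\Theta)\big|\,ds .
\]
By \eqref{p2} and the continuity of the derivatives, $\zeta^i_\eps\to0$ in measure. Since $\zeta^1_\eps\le K(1+|\bar\Theta|+|k|+|\delta\Theta|)$, Vitali's theorem gives $\zeta^1_\eps\to0$ in $L^2$. Hence
\[
\bE\int_0^T|\Rem\cH^1|\,dt\le\|\zeta^1_\eps\|_{L^2}\|\delta\Theta\|_{L^2}=o(\eps).
\]
The same argument applies to $\Rem\Phi$, $\la k(T),\Rem\phi\ra$ and $\Rem\gamma$. For the other part, $\zeta_\eps^2\le K(\mathsf n(p,q)+|\hat R|)\in\cL$. As $\cH^2$ depends only on $(x,u)$, estimate \eqref{p1} and Lemma \ref{weights}(ii) give
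\[
\bE\int_0^T|\Rem\cH^2|\,dt\le K\eps\|\zeta^2_\eps\|_j=o(\eps).
\]

\emph{The term $I_2$.} The process $\delta h$ is uniformly bounded and tends to zero in measure. By \eqref{p1}, \eqref{p2} and Lemma \ref{weights}(ii),
\[
|I_2|\le K\eps\big\|(|R_2|+|p|)\delta h\big\|_j+K\eps\|k\,\delta h\|_{L^2}=o(\eps).
\]

\emph{The term $I_3$.} By Assumption \ref{a2} and \eqref{p1},
\[
|(D-1)\delta l|\le K\eps w_\eps(1+|\bar\Theta|)|\delta\Theta|+K(1+D)|\delta\Theta|^2 .
\]
The terminal term obeys the same bound with $x(T)$ in place of $\Theta$. Lemma \ref{wstate}, estimate \eqref{p2} and the Cauchy--Schwarz inequality give $I_3=O(\eps^2)$.
\end{proof}

\section{Necessary and Sufficient Stochastic Maximum Principles}

Since \eqref{L4} implies \eqref{E}, the next theorem contains the necessary condition of \cite[Theorem 4.1]{Meng}.

\begin{theorem}[Necessary maximum principle]\label{nec}
Let Assumptions \ref{a1} and \ref{a2} hold. Let $\bar u$ be an optimal control of Problem \ref{P} that satisfies \eqref{E}. Then the adjoint equation \eqref{adj} has a unique solution in the class of Lemma \ref{adjwp}, and, $dt\otimes d\PP$-almost everywhere,
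\begin{equation}\label{MP}
\big\la\bE[\bar\cH_u(t)\,|\,\F^Y_t],\,a-\bar u(t)\big\ra\ge0\qquad\text{for all }a\in U .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{adjwp}, $\bar\cH_u$ is integrable. Let $H(t)$ be a $\mathscr P^Y$-measurable version of $\bE[\bar\cH_u(t)|\F_t^Y]$. For $a\in U$ and $N\ge1$ put
\[
v=(a-\bar u)\one_{\{|\bar u|\le N,\ \la H,a-\bar u\ra<0\}} .
\]
Then $\bar u+\eps v\in\cA_0$, because $\cA_0$ is solid. Optimality and Theorem \ref{var} give $\bE\int_0^T\la H,v\ra dt\ge0$. So the set in the indicator is null. Let $N\to\infty$, and let $a$ run through a countable dense subset of $U$.
\end{proof}

For completeness we record that the verification argument of \cite[Theorem 4.2]{Meng} works on all of $\cA$. This needs no new idea. Suppose that $h$ does not depend on $(x,u)$. Then all the measures $\PP^u$ coincide, and the term $\hat Rh$ may be deleted from $\cH$. For every $\bar u\in\cA$, the equations for $k$ and $(p,q)$ have unique square integrable solutions.

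\begin{theorem}[Sufficient maximum principle]
Let Assumptions \ref{a1} and \ref{a2} hold, with $h$ independent of $(x,u)$ and $\phi$ affine. Let $\bar u\in\cA$ satisfy \eqref{MP}. If $\cH(t,\cdot)$, $\Phi$ and $\gamma$ are convex, then $\bar u$ minimizes $J$ over $\cA$.
\end{theorem}

\begin{proof}
Let $u\in\cA$, and let $\delta$ denote differences between $u$ and $\bar u$. Here $D=1$ and $\delta h=0$, and $p,k,\delta x,\delta y$ have square integrable characteristics. So \eqref{f1} and \eqref{f2} hold, and $I_2=I_3=0$. Convexity and $\Rem\phi=0$ give $I_1\ge0$. Finally, \eqref{MP} gives $\bE\int_0^T\la\bar\cH_u,\delta u\ra dt\ge0$.
\end{proof}

\section{Maximum Principle for Coercive Costs}

We now remove condition \eqref{E} when the cost penalizes the control.

\begin{ass}\label{a3}
There is $c_*>0$ such that, for every $\varepsilon>0$ and some constant $C_\varepsilon$,
\[
l(t,\Theta)\ge c_*|u|^2-\varepsilon|\Theta|^2-C_\varepsilon,\qquad\Phi(x)\ge-\varepsilon|x|^2-C_\varepsilon .
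\]
\end{ass}

This holds, for example, if $l\ge c_*|u|^2-C(1+|\Theta|)$ and $\Phi\ge-C(1+|x|)$. It involves no convexity and no further condition on $\gamma$.

\begin{theorem}\label{coer}
Let Assumptions \ref{a1}, \ref{a2} and \ref{a3} hold, and let $\bar u$ be any optimal control of Problem \ref{P}. Then $\E[(A^{\bar u})^{1+\eta}]<\infty$ for some $\eta>0$. Consequently the conclusions of Theorem \ref{nec} hold for $\bar u$.
\end{theorem}

The proof compares $\bar u$ with controls that are switched off once an observable martingale becomes large. In this section, constants may depend on $\bar u$, but not on the parameters $\lambda,\theta,N$ introduced below. Put
\[
A(t)=\int_0^t|\bar u|^2ds,\qquad m_0=\E\big[(1+A(T))^{1/4}\big],\qquad M(t)=m_0^{-1}\,\E\big[(1+A(T))^{1/4}\,\big|\,\F^Y_t\big].
\]
By the Cauchy--Schwarz inequality,
\[
\big(\E[(1+A(T))^{1/2}]\big)^2\le\bE[1+A(T)]\;\E[\bar\rho(T)^{-1}]<\infty .
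\]
So $M$ is a continuous square integrable $\PP$-martingale, with $M(0)=1$ and $M\ge1/m_0$. For some $\mathscr P^Y$-measurable $\beta$ with $\int_0^T\beta^2dt<\infty$ a.s.,
\[
dM=M\beta\,dY=M\beta\,(\bar h\,dt+d\bar W).
\]
Let $M^*(t)=\max_{s\le t}M(s)$. For $\lambda\ge1$ define
\[
\tau_\lambda=\inf\{t:M(t)>\lambda\}\wedge T,\qquad\Omega_\lambda=\{\tau_\lambda<T\}.
\]
Then $t>\tau_\lambda$ if and only if $M^*(t)>\lambda$, and $M(\tau_\lambda)=\lambda$ on $\Omega_\lambda$. Finally, set
\[
S=1+|\bar x|^2+|\bar y|^2,\qquad\Xi=1+|\bar\Theta|^2+|f_0|^2 .
\]

The first lemma plays the role of a Caccioppoli inequality.

\begin{lemma}\label{cacc}
Under the hypotheses of Theorem \ref{coer}, for all $\lambda\ge1$,
\begin{equation}\label{C}
\bE\int_{\tau_\lambda}^T|\bar u|^2dt\le K\Big\{\lambda^{-1/2}+\bE\big[\one_{\Omega_\lambda}S(\tau_\lambda)\big]+\bE\int_0^{\tau_\lambda}\Big(\frac{M^*}{\lambda}\Big)^{1/2}\Xi\,dt\Big\}.
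\end{equation}
\end{lemma}

\begin{proof}
Write $\tau=\tau_\lambda$. Let $\mathsf a$ be the left side of \eqref{C}, and put $\mathsf b=\lambda^{-1/2}+\bE[\one_{\Omega_\lambda}S(\tau)]$. Consider the control $u=\bar u\one_{[0,\tau]}$. We have $x^u=\bar x$ and $W^u=\bar W$ on $[0,\tau]$, and $\PP^u=\bP$ on $\F_\tau$. So $u$ is admissible, and $u\in\cA_0$. Let $\delta$ denote differences between $u$ and $\bar u$. Optimality gives
\begin{equation}\label{compare}
\bE\Big[\int_\tau^T\bar l\,dt+\one_{\Omega_\lambda}\bar\Phi\Big]\le\E^u\Big[\int_\tau^Tl^udt+\one_{\Omega_\lambda}\Phi^u\Big]+\bE\int_0^\tau\delta l\,dt+\delta\gamma .
\end{equation}

\emph{The costs after $\tau$.} Doob's inequality gives $\PP(\Omega_\lambda)\le K\lambda^{-2}$. Hence, for every control $u'$,
\[
\E^{u'}[\one_{\Omega_\lambda}F_0]\le\|\rho^{u'}(T)\|_{L^4(\PP)}\,\PP(\Omega_\lambda)^{1/4}\,\|F_0\|_{L^2(\PP)}\le K\lambda^{-1/2}.
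\]
By \eqref{tail} for $u$, the first term on the right of \eqref{compare} is at most $K\mathsf b$, and
\begin{equation}\label{dytau}
\bE\big[\one_{\Omega_\lambda}|\delta y(\tau)|^2\big]\le K\mathsf b .
\end{equation}
By \eqref{tail} for $\bar u$ and Assumption \ref{a3}, the left side of \eqref{compare} is at least
\[
c_*\mathsf a-\varepsilon K(\mathsf a+\mathsf b)-(T+1)C_\varepsilon\mathsf b .
\]
For a small fixed $\varepsilon$, this is at least $\frac12c_*\mathsf a-K\mathsf b$.

\emph{The costs before $\tau$.} On $[0,\tau]$ we have $\delta x=0$ and $\delta u=0$, and the drift of $\delta y$ is $\delta f$, with $|\delta f|\le K|\delta\Theta|$. The process $V=M^{-1/2}$ is bounded, and
\[
dV=V\Big[\big(\tfrac38\beta^2-\tfrac12\beta\bar h\big)dt-\tfrac12\beta\,d\bar W\Big].
\]
So the drift of $V|\delta y|^2$ on $[0,\tau]$ is
\[
V\Big[2\la\delta y,\delta f\ra+|\delta z_1|^2+|\delta z_2|^2+\|\delta\Lambda\|^2_{L^2(\nu)}-\beta\la\delta y,\delta z_2\ra+\big(\tfrac38\beta^2-\tfrac12\beta\bar h\big)|\delta y|^2\Big].
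\]
We have
\[
|\beta\la\delta y,\delta z_2\ra|\le\tfrac34|\delta z_2|^2+\tfrac13\beta^2|\delta y|^2,\qquad\tfrac1{24}\beta^2-\tfrac12\beta\bar h\ge-\tfrac32\bar h^2 .
\]
The drift is therefore at least $V(\frac18|\delta\Theta|^2-K|\delta y|^2)$, whatever the size of $\beta$. Note that $\delta y(\tau)=0$ outside $\Omega_\lambda$. It\^o's formula for $e^{Kt}V|\delta y|^2$ and \eqref{dytau} give
\begin{equation}\label{before}
|\delta y(0)|^2+\bE\int_0^\tau M^{-1/2}|\delta\Theta|^2dt\le K\lambda^{-1/2}\,\mathsf b .
\end{equation}
Since $M\le\lambda$ on $[0,\tau]$, Assumption \ref{a2} and Young's inequality show that
\[
|\delta l|\le K\Big[\Big(\frac M\lambda\Big)^{1/2}\Xi+\Big(\frac\lambda M\Big)^{1/2}|\delta\Theta|^2\Big],\qquad
|\delta\gamma|\le K\big(\lambda^{-1/2}+\lambda^{1/2}|\delta y(0)|^2\big).
\]
By \eqref{before}, the last two terms of \eqref{compare} are bounded by the right side of \eqref{C}. This proves the lemma.
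\end{proof}

For $0<\theta\le\frac14$ and $N>1$, put
\[
G=(M^*\wedge N)^\theta .
\]
This process is continuous, bounded and nondecreasing, and $G(0)=1$. The second lemma is an inequality of Hardy type. Its essential feature is the small factor $\theta$.

\begin{lemma}\label{hardy}
If $X$ has square integrable characteristics under $\bP$, then for every $t\le T$
\[
\bE\int_0^t|X|^2dG\le K\theta\Big\{|X(0)|^2+\bE\int_0^tG\big(|X|^2+|a_X|^2+|s_X|^2+\|c_X\|_{L^2(\nu)}^2\big)ds\Big\}.
\]
\end{lemma}

\begin{proof}
Let $V=G\,(M/M^*)^{1/2}$, so that $0<V\le G$. Since $dM^*$ is carried by $\{M=M^*\}$,
\[
dV=V\Big[\big(\tfrac12\beta\bar h-\tfrac18\beta^2\big)dt+\tfrac12\beta\,d\bar W\Big]+dG-\tfrac12G\,d\log M^* .
\]
We have $dG\le\theta G\,d\log M^*$ and $\theta\le\frac14$. Hence
\[
dG-\tfrac12G\,d\log M^*\le-\frac1{4\theta}\,dG .
\]
The remaining drift of $V|X|^2$ is
\[
V\Big[2\la X,a_X\ra+|s_X|^2+\|c_X\|^2_{L^2(\nu)}+\beta\big\la X,s_X^2+\tfrac12\bar hX\big\ra-\tfrac18\beta^2|X|^2\Big].
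\]
The last two terms in the bracket sum to at most $2|s_X^2+\frac12\bar hX|^2$. Take expectations, and use $V(t)|X(t)|^2\ge0$ and $V(0)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{coer}]
Put $\mathcal E=1+\bE\int_0^TG|\bar u|^2dt$. It is finite because $G$ is bounded.

\emph{Step 1: weighted bounds for the state.} Apply It\^o's formula to $G|X|^2$ with $X=(1,\bar x)$, and estimate the $dG$ term by Lemma \ref{hardy}. This gives
\[
\bE\big[G(t)|X(t)|^2\big]\le K+K\,\bE\int_0^tG\big(|X|^2+|\bar u|^2\big)ds .
\]
By Gronwall's lemma, $\sup_t\bE[G(1+|\bar x|^2)]\le K\mathcal E$. Also
\[
\bE[G(T)F_0]\le\|\bar\rho(T)\|_{L^4(\PP)}\,\|M^*(T)^{1/4}\|_{L^4(\PP)}\,\|F_0\|_{L^2(\PP)}\le K .
\]
In It\^o's formula for $G|\bar y|^2$, the term $|\bar y|^2dG$ is nonnegative and can be discarded from the usual backward estimate. Therefore $\bE\int_0^TG\,\Xi\,dt\le K\mathcal E$. Now apply Lemma \ref{hardy} to $X=(1,\bar x,\bar y)$. Altogether,
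\begin{equation}\label{step1}
\bE\int_0^TG\,\Xi\,dt\le K\mathcal E,\qquad\bE\int_0^TS\,dG\le K\theta\,\mathcal E .
\end{equation}

\emph{Step 2: absorption.} Multiply \eqref{C} by $\theta\lambda^{\theta-1}$ and integrate over $1\le\lambda\le N$. The four terms are evaluated by Fubini's theorem and the pathwise relations
\begin{align*}
\int_1^N\theta\lambda^{\theta-1}\one_{\{t>\tau_\lambda\}}\,d\lambda&=G(t)-1,\\
\int_1^N\theta\lambda^{\theta-3/2}\,d\lambda&\le4\theta,\\
\int_1^N\theta\lambda^{\theta-1}\one_{\Omega_\lambda}S(\tau_\lambda)\,d\lambda&=\int_0^TS\,dG,\\
M^*(t)^{1/2}\int_1^N\theta\lambda^{\theta-3/2}\one_{\{\lambda\ge M^*(t)\}}\,d\lambda&\le4\theta\,G(t).
\end{align*}
The third relation is the change of variables $\lambda=M^*(t)$. With \eqref{step1} we obtain
\[
\mathcal E-1-\bE[A(T)]\le K\theta\,\mathcal E .
\]
Here $K$ does not depend on $\theta$ or $N$. Fix $\theta$ with $K\theta\le\frac12$, and let $N\to\infty$. Then
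\[
\bE\int_0^T(M^*)^\theta|\bar u|^2dt\le2\big(1+\bE[A(T)]\big).
\]
Since $m_0M^*(t)\ge A(t)^{1/4}$, it follows that $\bE[A(T)^{1+\theta/4}]<\infty$. The variable $\bar\rho(T)^{-1}$ has moments of all orders under $\bP$. So H\"older's inequality gives $\E[A(T)^{1+\theta/8}]<\infty$. Thus $\bar u$ satisfies \eqref{E}, and Theorem \ref{nec} applies.
\end{proof}

\begin{rmk}\label{ex}
Coercivity improves neither the integrability of $\bar u$ in time nor the moments of the state. Let $T=1$, $U=\mathbb R$ and $\nu(E)=1$. Choose a function $\varphi$ of norm one in $L^2(0,1)$ that belongs to no $L^s(0,1)$ with $s>2$. Take
\[
\sigma_1=g=u,\qquad l=u^2,\qquad\Phi(x)=-\sqrt{2\pi}\,x\,\sgn\Big(\int_0^1\varphi\,dW\Big),
\]
and let $x_0$ and all other coefficients vanish. Assumptions \ref{a1}, \ref{a2} and \ref{a3} hold. Given $Y$, the variables $\int u\,dW$ and $\int\varphi\,dW$ are jointly Gaussian, and the jump integral is centered and independent of them. Hence
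\[
J(u)=\E\int_0^1|u-\varphi|^2dt-1 .
\]
The unique minimizer over $\cA$ is $\bar u=\varphi$, and there is no minimizer in the class \eqref{L4}. The variable $\bar x(1)$ is infinitely divisible, and its L\'evy measure is the image of $dt$ under $\varphi$. So it has no moment of order above two.
\end{rmk}

\section{Sharpness of the Integrability Condition}

We now show that \eqref{E} cannot be relaxed to a single value of $\kappa$. The same example shows that Assumption \ref{a3} cannot be dropped from Theorem \ref{coer}. In it, a small change of the control is amplified on a rare event, and there it lowers the probability of a very large reward. The adjoint equation does not detect this loss.

\begin{theorem}\label{counter}
For every $\kappa>0$ there are data satisfying Assumptions \ref{a1} and \ref{a2}, with $U=\mathbb R$ and a random running cost, and a minimizer $\bar u$ of $J$ over $\cA$, such that:
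\begin{enumerate}
\item[\textup{(i)}] $\E[\psi_\kappa(A^{\bar u})]<\infty$ and $\sup_t\E|\bar u(t)|^2<\infty$;
\item[\textup{(ii)}] the adjoint equation is solvable, $k=0$, and $(p,q)=0$ is the unique regular solution of its equation;
\item[\textup{(iii)}] inequality \eqref{MP} fails on all of $[0,1]\times\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T=4$, $n=m=1$ and $x_0=0$. Put $N_1=Y(2)-Y(1)$, $N_2=Y(3)-Y(2)$ and
\[
\xi_1=\exp\big(\tfrac12N_1^2-\kappa N_1\big)\one_{\{N_1>0\}},\qquad\xi=\xi_1\one_{\{N_2<0\}} .
\]
Then
\begin{equation}\label{xitail}
\E\big[\xi_1\one_{\{N_1\ge s\}}\big]=\frac{e^{-\kappa s}}{\kappa\sqrt{2\pi}},\qquad s\ge0 .
\end{equation}
Let $\mathsf N$ be the standard normal distribution function. Set $d_0=\frac12-\mathsf N(-\frac12)>0$ and $c_0=d_0/(\kappa\sqrt{2\pi})$. The only nonzero coefficients are
\[
\begin{array}{lll}
\text{on }[0,1]:&b=u,&l=-c_0u\cos x;\\[3pt]
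\text{on }(1,2]:&b=\dfrac{\kappa^2\tanh x}{2\cosh^2x},&\sigma_2=\kappa\tanh x;\\[9pt]
\text{on }(2,3]:&h=\tanh^2x;&\\[3pt]
\text{on }(3,4]:&l=-\xi\sin^2\Big(\dfrac{\pi u}{2\sqrt\xi}\Big),&\text{with }l=0\text{ if }\xi=0 .
\end{array}
\]
On $(3,4]$ we have $|l|\le\pi^2u^2/4$ and $|l_u|\le\pi^2|u|/2$. So Assumptions \ref{a1} and \ref{a2} hold.

Let $\bar u=\sqrt\xi\,\one_{(3,4]}$. Then $\bar x=0$, $\bP=\PP$, $A^{\bar u}=\xi$ and $J(\bar u)=-\E[\xi]=-\frac12\E[\xi_1]$. On $\{N_1>0\}$ we have $\sqrt{\log(1+\xi)}\le1+N_1/\sqrt2$. Hence
\[
\E[\psi_\kappa(\xi)]\le K\int_0^\infty e^{-\kappa(1-1/\sqrt2)s}\,ds<\infty .
\]
This proves (i), and $\bar u\in\cA$.

We next prove optimality. Let $u\in\cA$ have forward state $x$. The cost incurred on $[0,1]$ is $-c_0\sin x(1)$, and the cost on $(3,4]$ is at least $-\xi$. On $(1,2]$, It\^o's formula gives
\[
d\sinh x=\sinh x\,\big(\kappa\,dY+\tfrac12\kappa^2dt\big),\qquad\text{so}\qquad\sinh x(2)=e^{\kappa N_1}\sinh x(1).
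\]
After time $2$ the state is constant. We have $\PP^u=\PP$ on $\F_2$. Under $\PP^u$ and given $\F_2$, the variable $N_2$ is normal with mean $\tanh^2x(2)$ and variance one. Therefore
\[
J(u)-J(\bar u)\ge\E\Big[-c_0\sin x(1)+\xi_1\Big(\tfrac12-\mathsf N\big(-\tanh^2x(2)\big)\Big)\Big].
\]
The factor multiplying $\xi_1$ is nonnegative. It is at least $d_0$ when $|\sinh x(2)|\ge1$, since then $\tanh^2x(2)\ge\frac12$. Now $N_1$ is independent of $x(1)$. Conditioning on $x(1)$ and using \eqref{xitail}, we obtain
\[
J(u)-J(\bar u)\ge c_0\,\E\big[-\sin x(1)+\min\{1,|\sinh x(1)|\}\big]\ge0 .
\]
So $\bar u$ minimizes $J$ over $\cA$.

Finally consider \eqref{adj}. Clearly $k=0$. The equation for $r$ is solved by $r(t)=\E[\int_t^4\bar l\,ds\,|\F_t]$ and martingale representation. Since $\bar h_x=\bar h_u=0$, the pair $(r,R)$ enters neither $\bar\cH_x$ nor $\bar\cH_u$. Also $\bar l_x=0$ and $p(T)=0$. Thus the equation for $(p,q)$ is \eqref{lin} with zero data, and (ii) follows from Lemma \ref{linear}. On $[0,1]$ we get $\bar\cH_u=-c_0+p=-c_0$. So \eqref{MP} fails for $a=1$.
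\end{proof}

\begin{rmk}
Let $\alpha>0$, and consider the condition
\[
\E\Big[A^{\bar u}\exp\Big(\big(\log(1+A^{\bar u})\big)^\alpha\Big)\Big]<\infty
\]
on an optimal control. By Theorems \ref{nec} and \ref{counter}, it guarantees \eqref{MP} for all data satisfying Assumptions \ref{a1} and \ref{a2} if and only if $\alpha>\frac12$.
\end{rmk}

\section{Conclusion}

For the model of \cite{Meng}, the fourth moment condition on the control can be replaced by \eqref{E}, and no fixed member of the scale $\psi_\kappa$ suffices for all problems. When the cost is coercive, finite expected energy is enough. Our proofs use the convexity of $U$ and the boundedness of $h$ and $\sigma_2$, so they do not cover nonconvex domains or unbounded observation drifts. We also leave open whether a counterexample like that of Section 6 exists when all coefficients are deterministic.

\begin{thebibliography}{99}

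\bibitem{BBP} Barles, G., Buckdahn, R., \& Pardoux, E. (1997). Backward stochastic differential equations and integral-partial differential equations. Stochastics and Stochastics Reports, 60, 57--83.

\bibitem{BHT} Buckdahn, R., Hu, Y., \& Tang, S. (2018). Uniqueness of solution to scalar BSDEs with $L\exp(\mu\sqrt{2\log(1+L)})$-integrable terminal values. arXiv:1805.06246.

\bibitem{Car} Cardaliaguet, P. (2008). A note on the regularity of solutions of Hamilton--Jacobi equations with superlinear growth in the gradient variable. arXiv:0802.3153.

\bibitem{FH} Fan, S., \& Hu, Y. (2019). Existence and uniqueness of solution to scalar BSDEs with $L\exp(\mu\sqrt{2\log(1+L)})$-integrable terminal values: the critical case. arXiv:1904.02761.

\bibitem{Geh} Gehring, F. W. (1973). The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. Acta Mathematica, 130, 265--277.

\bibitem{GG} Giaquinta, M., \& Giusti, E. (1982). On the regularity of the minima of variational integrals. Acta Mathematica, 148, 31--46.

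\bibitem{HT} Hu, Y., \& Tang, S. (2017). Existence of solution to scalar BSDEs with weakly $L^{1+}$-integrable terminal values. arXiv:1704.05212.

\bibitem{JS} Jacod, J., \& Shiryaev, A. N. (2003). Limit Theorems for Stochastic Processes, 2nd edition. Springer, Berlin.

\bibitem{Meng} Meng, Q. (2017). Optimal control of forward-backward stochastic differential system of jump diffusion with observation noise: stochastic maximum principle. arXiv:1708.07751.

\bibitem{MST} Meng, Q., Shi, Q., \& Tang, M. (2017). A revisit to optimal control of forward-backward stochastic differential system with observation noise. arXiv:1708.03008.

\bibitem{QYCZ} Qian, H., Yin, G., Cao, Y., \& Zhang, G. (2026). Maximum principles for partially observed controls of forward SPDEs and backward SDEs with jumps. arXiv:2603.01188.

\bibitem{TL} Tang, S., \& Li, X. (1994). Necessary conditions for optimal control of stochastic systems with random jumps. SIAM Journal on Control and Optimization, 32(5), 1447--1475.

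\bibitem{WWX} Wang, G., Wu, Z., \& Xiong, J. (2013). Maximum principles for forward-backward stochastic control systems with correlated state and observation noises. SIAM Journal on Control and Optimization, 51(1), 491--524.

\bibitem{Xiao} Xiao, H. (2011). The maximum principle for partially observed optimal control of forward-backward stochastic systems with random jumps. Journal of Systems Science and Complexity, 24(6), 1083--1099.

\bibitem{XY} Xiong, J., \& Yang, Y. (2026). A stochastic maximum principle for partially observed jump-diffusion systems with state-dependent counting-process observations. arXiv:2606.10844.

\bibitem{ZS} Zheng, Y., \& Shi, J. (2021). The global maximum principle for progressive optimal control of partially observed forward-backward stochastic systems with random jumps. arXiv:2108.10483.

\end{thebibliography}

\end{document}
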